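\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{The Resolution Limit of Kolmogorov High Order Deep Neural Networks with ReLU Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kolmogorov high order deep neural network (K-HOrderDNN) passes each of $d\ge2$ coordinates through a polynomial layer of order $p$ and a shared inner subnetwork. It feeds the resulting $m=2d+1$ features per coordinate to an outer network with $L$ hidden layers of width $n$. The known rate $O(n^{-1}+p^{-\log_{10}2})$ concerns targets whose Kolmogorov outer function is Lipschitz. We determine what the architecture can achieve on smooth targets, for ReLU activations, the $L^2$ norm, fixed $d$ and $L$, and an inner subnetwork of fixed size with width at least $2m+2$. The answer is governed by
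\[
R=\min\{p\,n^{L},\ n^{mL}\}.
\]
For every $C^\infty$ function that is not a sum of univariate functions, the best error lies between $cR^{-2}$ and $C_\eps n^\eps R^{-2}$. For a wave $\sin(kS)$ with an analytic non-additive phase $S$, the best relative error tends to $1$ as $k/R\to\infty$. Conversely, any fixed tolerance can be met when $k\le cn^{-\eps}R$, provided that $L\ge3$, or that $L=2$ and $p\notin(n^{2m-4},n^{2m})$. The lower bounds with $R=n^{mL}$ hold for arbitrary bounded measurable inner functions. Thus raising the order improves accuracy until $p\approx n^{2dL}$, and beyond that point no choice of inner functions improves the exponent.
\end{abstract}

\noindent\textbf{AMS subject classifications:} 41A25, 41A63, 68T07.

\noindent\textbf{Key words:} Deep neural network, Kolmogorov superposition, saturation, lower bound, high frequency wave.

\section{Introduction}

Neural solvers for partial differential equations have difficulty with oscillatory solutions. One remedy is to transform the input before it reaches the network. The high order deep neural network (HOrderDNN) of Chang et al.\ \cite{chang} does this with a tensor product polynomial basis of order $p$. Zhang et al.\ \cite{zhang} avoided the exponential size of that basis by imitating the Kolmogorov Superposition Theorem (KST). Their K-HOrderDNN encodes each coordinate separately by $2d+1$ learned features, and an outer network combines these features.

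The experiments in \cite{zhang} show large gains as $p$ increases. The accompanying theory, which builds on Lai and Shen \cite{lai}, gives the rate $O(n^{-1}+p^{-\alpha})$, with $\alpha=\log_{10}2$, when the outer function in the KST is Lipschitz. This hypothesis is not verified for the smooth test functions, and the measured error falls faster than $p^{-\alpha}$. It is therefore natural to ask what the true rate is, and whether a high enough order can always make up for a small outer network.

For an ordinary ReLU network with $L$ hidden layers of width $n$, limits of this kind come from counting linear pieces along a line. There are $O(n^L)$ pieces, so frequencies far above $n^L$ are lost \cite{telgarsky}, and the error on a non-affine smooth function is at least $cn^{-2L}$ \cite{yarotsky,safran,petersen}. This argument gives nothing once the inner functions are free, because their restrictions to lines can be arbitrarily complicated. Indeed, the KST shows that coordinatewise features and a fixed number of continuous outer functions can represent every continuous target.

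In this paper we show that K-HOrderDNN nevertheless has a finite resolution, and we compute it. With $m$ features per coordinate, it is $R=\min\{pn^L,n^{mL}\}$. All results concern best $L^2$ approximation with ReLU activations. The dimension, the depths and the inner width (at least $2m+2$) are fixed.

1. On every non-additive $C^\infty$ function the best error is $R^{-2}$, up to a factor $n^\eps$ (Theorem \ref{thm:rate}). This holds for all $m,L\ge1$. So the exponent of $p$ is $2$ until $p\approx n^{(m-1)L}$, and then the error saturates with exponent $2mL$ in $n$.

2. A wave $a\sin(kS)$ with $k\gg R$ is missed entirely wherever the smooth phase $S$ has a nonzero mixed derivative (Theorem \ref{thm:freq}). For $m\ge4$ and $L\ge3$ this threshold is sharp up to $n^\eps$ for all $p$. For $m\ge4$ and $L=2$ it is sharp when $p\le n^{2m-4}$ or $p\ge n^{2m}$. Additive phases, in contrast, need no growth of the outer network if $m>d$ and $p$ is unrestricted.

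3. For the special class analyzed in \cite{zhang}, no non-additive $C^2$ function is approximated faster than $n^{-(4d+2)}$, whatever the order. A quadratic polynomial attains this rate (Theorem \ref{thm:special}).

The lower bounds replace linear pieces by a partition of one coordinate axis into $O(R)$ measurable sets, on each of which the activation pattern of the outer network is nearly independent of that coordinate. The upper bounds let every hidden layer read $m$ digits of each coordinate at once.

Section 2 fixes the notation and recalls the known estimate. Section 3 states the theorems and proves the lower bounds. Section 4 applies them to test problems, Section 5 compares them with related work, and Section 6 lists what remains open. The main constructions are in the appendices.

\section{Methodology}

\subsection{Review of HOrderDNN and K-HOrderDNN}

Let $\Omega=[0,1]^d$ with $d\ge2$, and let $\sigma(t)=\max\{t,0\}$. A network with $L$ hidden layers and width $n$ is a map
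\[
G=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1,
\]
where the $A_l$ are affine and each hidden layer has at most $n$ neurons. The weights are unrestricted.

Let $T_p:[0,1]\to\R^{p+1}$ list a Lagrange basis of the polynomials of degree at most $p$. A univariate HOrderDNN is a map $h=H\circ T_p$, where $H$ is a network with $\ell$ hidden layers, width $w$ and $m$ outputs. The pre-activations in its first hidden layer are thus arbitrary polynomials of degree at most $p$. A K-HOrderDNN is a function
\begin{equation}\label{eq:net}
F(x)=G\big(h(x_1),\dots,h(x_d)\big),
\end{equation}
where $G:\R^{dm}\to\R$ has $L$ hidden layers and width $n$. We write $\cN_{p,n}$ for this class. In \cite{zhang}, $m=2d+1$, and $\ell,w,L,n$ are called $hd,hw,gd,gw$. We fix $d$ and any $m,L,\ell\ge1$ and $w\ge2m+2$.

\subsection{The estimate from the Kolmogorov Superposition Theorem}

Lorentz's form of the KST \cite{lorentz} writes each $f\in C(\Omega)$ as $\sum_{q=0}^{2d}g(\sum_i\lambda_i\phi_q(x_i))$, where only the continuous function $g$ depends on $f$. The class $\cK_{p,n}$ of \cite{zhang} consists of the expressions of this shape with $\lambda_i\in(0,1]$ and
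\[
g(z)=\sum_{j=1}^nw_j\sigma(z-z_j),\qquad \phi_q=\sigma(Y_q)-\sigma(Y_q-1),
\]
where $z_j\in[0,d]$ and each $Y_q$ is a polynomial of degree at most $p$. Theorem 2 of \cite{zhang} says that the uniform distance from $f$ to $\cK_{p,n}$ is $O(n^{-1}+p^{-\alpha})$ if the outer function of $f$ is Lipschitz. With $m=2d+1$ and $L=1$ we have
\begin{equation}\label{eq:incl}
\cK_{p,n}\subset\cN_{p,\,mn}.
\end{equation}

\subsection{The resolution of K-HOrderDNN}

We also allow $p=\infty$, meaning that $h:[0,1]\to\R^m$ in \eqref{eq:net} is any bounded Borel map. This covers inner subnetworks of any size and with any continuous activation. For $1\le p\le\infty$, put
\[
E_{p,n}(f)=\inf_{F\in\cN_{p,n}}\|f-F\|_{L^2(\Omega)},\qquad R=\min\{p\,n^L,\ n^{mL}\}.
\]
Every $G$ is Lipschitz and polynomials are dense in $L^2(0,1)$. Hence $E_{p,n}(f)$ decreases to $E_{\infty,n}(f)$ as $p\to\infty$.

A function is \emph{additive} if it has the form $\sum_if_i(x_i)$. A $C^2$ function is additive exactly when $\partial_i\partial_jf=0$ for all $i\ne j$. If $m\ge d$, continuous additive functions lie in $\cN_{\infty,2}$, so a lower bound must exclude them.

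We write $\{t\}$ for the fractional part of $t$, and $C^\infty(\Omega)$ for restrictions of smooth functions on $\R^d$. Constants $c,C>0$ may depend on the fixed parameters and on the target, but not on $p$, $n$ or the frequency $k$.

\section{Theoretical analysis}

We need two known results.

\begin{lem}[Haussler \cite{haussler}]\label{lem:haussler}
Consider a class of measurable subsets of a probability space, of VC dimension at most $m$, and let $0<\theta<1$. A subfamily whose pairwise symmetric differences have measure greater than $\theta$ has at most $e(m+1)(2e/\theta)^m$ members.
\end{lem}

\begin{lem}[P\'olya \cite{polya}]\label{lem:polya}
Let $v_1,\dots,v_r$ be smooth on an interval, and suppose that none of the Wronskians $W(v_1,\dots,v_i)$, $1\le i\le r$, has a zero there. Then every nontrivial linear combination of the $v_i$ has at most $r-1$ zeros in the interval.
\end{lem}

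Pad each hidden layer of $G$ to exactly $n$ neurons. The \emph{pattern} of an input is the vector in $\{0,1\}^{nL}$ that records which pre-activations of $G$ are positive. On the inputs with a given pattern, $G$ agrees with one affine map. Given $F\in\cN_{p,n}$, freeze all coordinates but two, call these $s$ and $t$, and let $\pi(s,t)$ be the pattern. The next lemma is the source of all our lower bounds.

\begin{lem}\label{lem:key}
Let $I,J\subset[0,1]$ be nondegenerate intervals, $N\ge2$ and $0<\delta<1$. There are random points $s_1,\dots,s_N$, each uniformly distributed on $I$, with the following properties.
\begin{enumerate}
\item[(a)] For each pair $i\ne j$, we have $|s_i-s_j|\ge c|I|/R$ with probability at least $1-2\delta$.
\item[(b)] If $t$ is uniform on $J$ and independent of $(s_1,\dots,s_N)$, then $\pi(s_1,t)=\dots=\pi(s_N,t)$ with probability at least $1-N\delta$.
\end{enumerate}
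Here $c>0$ depends only on $\delta,m,L,\ell,w$.
\end{lem}

\begin{proof}
We will find a Borel partition $I_1,\dots,I_M$ of $I$ with $M\le CR$, and Borel maps $\rho_1,\dots,\rho_M:J\to\{0,1\}^{nL}$, such that
\begin{equation}\label{eq:part}
\Pr\{\pi(s,t)\ne\rho_{\iota(s)}(t)\}\le\delta .
\end{equation}
Here $(s,t)$ is uniform on $I\times J$, and $\iota(s)$ is the index of the part containing $s$.

\textbf{Step 1:} A partition with $M\le Cn^{mL}$. For $u\in\R^m$, let $\pi^l(u,t)$ be the pattern of the first $l$ layers when $h(s)$ is replaced by $u$. We claim that there is a set $\Pi_l$ of at most $(Cn^m)^l$ Borel maps $J\to\{0,1\}^{nl}$ such that every $u$ has some $\rho\in\Pi_l$ with
\[
\Pr\nolimits_t\{\pi^l(u,t)\ne\rho(t)\}\le l\delta/L .
\]
This is trivial for $l=0$. Suppose that it holds for some $l<L$, and fix $\rho\in\Pi_l$. Replace each ReLU in the first $l$ layers by multiplication by the corresponding entry of $\rho(t)$. The pre-activation of neuron $j$ in layer $l+1$ becomes an affine function $a_j(t)\cdot u+b_j(t)$. It equals the true pre-activation whenever $\pi^l(u,t)=\rho(t)$. Put
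\[
B_u=\{(j,t)\in\{1,\dots,n\}\times J:\ a_j(t)\cdot u+b_j(t)>0\},\qquad u\in\R^m .
\]
This class has VC dimension at most $m$. Indeed, any $m+1$ affine functions $\varphi_i$ on $\R^m$ satisfy a relation $\sum c_i\varphi_i\equiv c_*$ with some $c_i>0$. If, at some point, $\varphi_i>0$ exactly for the indices with $c_i>0$, then $c_*>0$. The complementary sign pattern forces $c_*\le0$. So these two patterns cannot both occur.

Apply Lemma \ref{lem:haussler} with the uniform measure and $\theta=\delta/(nL)$. A maximal separated subfamily has at most $Cn^m$ members, and every $B_u$ is within $\theta$ of one of them, say $B_{u'}$. The sections of $B_u$ and $B_{u'}$ at $t$ then differ with probability at most $n\theta=\delta/L$. Extend $\rho(t)$ by the indicator vector of the section of $B_{u'}$ at $t$. Doing this for every $\rho$ and every member of its subfamily gives $\Pi_{l+1}$, and proves the claim.

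Now assign each $s$ to the first $\rho\in\Pi_L$ that works for $u=h(s)$. The parts are Borel by Fubini's theorem, and \eqref{eq:part} holds.

\textbf{Step 2:} A partition with $M\le Cpn^L$, for $p<\infty$. Let $V$ be the span of the constant $1$ and the pre-activations in the first hidden layer of $h$. Take a basis $v_1,\dots,v_r$, where $r\le w+1$. The Wronskians in Lemma \ref{lem:polya} are nonzero polynomials of degree at most $rp$. Their zeros cut $I$ into at most $r^2p+1$ open intervals, on each of which a nonzero member of $V$ has at most $w$ zeros.

Fix $t$, and go through the $\ell$ layers of $h(s)$ and then the $L$ layers of $G$. On a subinterval where no earlier neuron changes state, every pre-activation in the next layer agrees with a member of $V$. A layer with $n'$ neurons therefore cuts this subinterval into at most $1+wn'$ such subintervals. Hence $\pi(\cdot,t)$ is constant between at most $K=Cpn^L$ cut points.

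Divide $I$ into $M=\lceil K/\delta\rceil$ equal intervals, and let $\rho_\iota(t)$ be the pattern at the midpoint of $I_\iota$. For each $t$, at most $K$ of these intervals have a cut point in their interior. This gives \eqref{eq:part}.

\textbf{Step 3:} Sampling. Use the smaller of the available partitions. Choose $\iota$ with probability $|I_\iota|/|I|$, and then choose $s_1,\dots,s_N$ independently and uniformly in $I_\iota$. Each $s_i$ is uniform on $I$, so (b) follows from \eqref{eq:part} and a union bound. Summing over parts of positive measure gives
\[
\Pr\Big\{|s_i-s_j|<\frac{\delta|I|}M\Big\}\le\sum_\iota\frac{|I_\iota|}{|I|}\cdot\frac{2\delta|I|}{M|I_\iota|}\le2\delta ,
\]
which proves (a).
\end{proof}

Our first theorem determines the approximation rate.

\begin{thm}\label{thm:rate}
Let $f\in C^\infty(\Omega)$ be non-additive, and let $\eps>0$. For all $n\ge1$ and $1\le p\le\infty$,
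\[
cR^{-2}\le E_{p,n}(f)\le C_\eps\,n^\eps R^{-2}.
\]
The lower bound needs only $f\in C^2(\Omega)$. If $f$ is a polynomial, then $E_{p,n}(f)\le Cn^{-2mL}$ whenever $p\ge n^{(m-1)L}\log n$.
\end{thm}

\begin{proof}
The upper bounds are proved in Appendix B. For the lower bound, choose two coordinates $s,t$ and a box on which $|\partial_s\partial_tf|\ge c_0>0$. Let $I,J$ be its sides in these directions, and freeze the other coordinates inside the box.

Apply Lemma \ref{lem:key} with $N=2$ and $\delta=1/20$ to obtain $(s_1,s_2)$. Exchange the roles of $s$ and $t$ to obtain an independent pair $(t_1,t_2)$. Each of the five events
\[
\pi(s_1,t_1)=\pi(s_2,t_1),\qquad \pi(s_1,t_2)=\pi(s_2,t_2),\qquad \pi(s_1,t_1)=\pi(s_1,t_2),
\]
\[
|s_1-s_2|\ge c/R,\qquad |t_1-t_2|\ge c/R
\]
fails with probability at most $2\delta$. So all five hold with probability at least $1/2$.

In that case $G$ agrees with one affine map at all four corners $(s_i,t_j)$. An affine function of $h(s)$ and $h(t)$ is additive, so $\sum_{i,j}(-1)^{i+j}F(s_i,t_j)=0$. The same alternating sum for $f$ is, up to sign, the integral of $\partial_s\partial_tf$ over the rectangle. Therefore
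\[
\sum_{i,j}|f-F|(s_i,t_j)\ge c_0|s_1-s_2||t_1-t_2|\ge cR^{-2}.
\]
Each corner is uniform on $I\times J$. Taking expectations shows that the mean of $|f-F|$ over $I\times J$ is at least $cR^{-2}$. Integrating over the frozen coordinates gives $\|f-F\|_{L^2}\ge\|f-F\|_{L^1}\ge cR^{-2}$.
\end{proof}

Theorem \ref{thm:rate} says that K-HOrderDNN is about as accurate as linear finite elements with mesh size $1/R$. The number $m$ of features is irrelevant to density, since $h(x)=x$ already makes \eqref{eq:net} a universal approximator. But it multiplies the saturation exponent.

The same quantity $R$ is the highest frequency that the network can resolve. For $S\in C^\infty(\Omega)$ and $a\in C(\Omega)$, put
\[
u_k=a\sin(kS),\qquad \Omega_S=\{x\in\Omega:\ \partial_i\partial_jS(x)\ne0\text{ for some }i\ne j\}.
\]

\begin{thm}\label{thm:freq}
Let $\eta,\eps>0$. The constants below may depend on $a,S,\eta,\eps$.
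\begin{enumerate}
\item[(i)] If $k\ge CR$, then $\displaystyle E_{p,n}(u_k)^2\ge\frac12\int_{\Omega_S}a^2\,dx-\eta$.
\item[(ii)] Let $m\ge4$. Assume that $L\ge3$, or that $L=2$ and either $p\le n^{2m-4}$ or $p\ge n^{2m}$. Then $E_{p,n}(u_k)\le\eta$ for $0\le k\le cn^{-\eps}R$. If, in addition, $S$ is a polynomial and $p\ge n^{mL}\log n$, this holds for $0\le k\le cn^{mL}$.
\item[(iii)] If $S$ is additive and $m\ge d+1$, there is one width $n$ such that $E_{\infty,n}(u_k)\le\eta$ for all $k$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (ii) is proved in Appendix C.

(i) First consider a closed cube $B\subset\Omega$ on which neither $\partial_s\partial_tS$ nor $\partial_tS$ vanishes, for two distinct coordinates $s,t$. We show that for every $\eta'>0$ there is $C$ such that
\begin{equation}\label{eq:cube}
\int_B(\sin kS-F)^2\,dx\ge\Big(\frac12-\eta'\Big)|B|\qquad\text{for }F\in\cN_{p,n},\ k\ge CR.
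\end{equation}
Freeze the other coordinates, and let $I,J$ be the two sides of $B$. Take $s_1,\dots,s_N$ from Lemma \ref{lem:key}, with $N>m+1$ and $\delta<N^{-2}$. Define vectors in $\R^N$ by
\[
\psi(t)=\big(\sin kS(s_i,t)\big)_i,\qquad \mathbf F(t)=\big(F(s_i,t)\big)_i .
\]
Let $\Gamma$ be the set of $t$ for which the $N$ patterns agree. For $t\in\Gamma$, the value $F(s_i,t)$ is an affine function of $h(s_i)$ whose coefficients do not depend on $i$. So $\mathbf F(t)$ lies in the span of $(1,\dots,1)$ and the $m$ vectors $(h_q(s_i))_i$. Let $\mathsf P$ be the orthogonal projection onto the complement of this span. It does not depend on $t$, and its rank is at least $N-m-1$. Since $|\psi|^2\le N$,
\begin{equation}\label{eq:proj}
|\psi(t)-\mathbf F(t)|^2\ge|\mathsf P\psi(t)|^2-N\mathbf 1_{t\notin\Gamma}.
\end{equation}

Next we estimate the Gram matrix $\mathbb E_t\,\psi\psi^T$. We have
\[
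2\psi_i\psi_j=\cos k\big(S(s_i,t)-S(s_j,t)\big)-\cos k\big(S(s_i,t)+S(s_j,t)\big).
\]
If $|\Phi'|\ge c\lambda$ and $|\Phi''|\le C\lambda$ on $J$, integration by parts gives $|\int_J\cos\Phi|\le C/\lambda$. This applies to the second phase with $\lambda=k$, and for $s_i\ne s_j$ to the first with $\lambda=k|s_i-s_j|$.

With probability at least $1-N^2\delta$, all pairs are separated as in Lemma \ref{lem:key}(a). The Gram matrix then differs from half the identity by $O(R/k)$ in each entry. For $k\ge C(N,\delta,B)R$ its eigenvalues are at least $\frac12-\delta$, so $\mathbb E_t|\mathsf P\psi|^2\ge(N-m-1)(\frac12-\delta)$. Take expectations in \eqref{eq:proj} and divide by $N$. The mean of $(\sin kS-F)^2$ over $I\times J$ is at least
\[
(1-N^2\delta)\Big(1-\frac{m+1}N\Big)\Big(\frac12-\delta\Big)-N\delta .
\]
Choose $N$ large and then $\delta$ small. The constants are uniform in the frozen coordinates, so \eqref{eq:cube} follows.

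By the implicit function theorem, the set where $\partial_s\partial_tS\ne0$ and $\partial_tS=0$ has measure zero. Hence finitely many arbitrarily small cubes of the above kind, with disjoint interiors, cover $\Omega_S$ up to a set of arbitrarily small measure. On each cube replace $a$ by its value at the center. This changes $u_k$ there by a uniformly small amount. Since $\cN_{p,n}$ is closed under scalar multiplication, we can apply \eqref{eq:cube} on each cube and sum. This proves (i).

(iii) Write $S=\sum_iS_i(x_i)$, and take
\[
h(t)=\big(\{kS_1(t)/2\pi\},\dots,\{kS_d(t)/2\pi\},\,t,\,0,\dots,0\big).
\]
Then $u_k$ is a continuous function of $(h(x_1),\dots,h(x_d))\in[0,1]^{dm}$, and that function does not depend on $k$. One network $G$ approximates it uniformly within $\eta$.
\end{proof}

If $S$ is analytic and non-additive, then $\Omega_S$ has full measure. Integration by parts on the same cubes gives $\|u_k\|_{L^2}^2\to\frac12\int_\Omega a^2$. So for $a\not\equiv0$, part (i) says that the best relative error tends to $1$ as $k/R\to\infty$. In the limit, no network does better than the zero function.

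Finally, we return to the class $\cK_{p,n}$. Although it has only one outer spline, it reaches the saturation exponent of Theorem \ref{thm:rate}.

\begin{thm}\label{thm:special}
For every non-additive $f\in C^2(\Omega)$ and all $p,n\ge1$,
\[
\inf_{F\in\cK_{p,n}}\|f-F\|_{L^2}\ge c\big((pn)^{-2}+n^{-(4d+2)}\big).
\]
For $f=(x_1+\dots+x_d)^2$, the infimum is at most $Cn^{-(4d+2)}$ once $p$ is large enough in terms of $n$.
\end{thm}

\begin{proof}
The lower bound follows from \eqref{eq:incl} and Theorem \ref{thm:rate}. For the example we use a base $b$ form of Yarotsky's expansion of the square \cite{yarotsky}. Let $m=2d+1$, let $b\ge2$ be an integer, and put
\[
B(t)=\{t\}(1-\{t\}),\qquad \Lambda(t)=B(t)-b^{-2}B(bt).
\]
Both $t^2+B(t)$ and $\Lambda$ are continuous and piecewise linear with knots in $b^{-1}\mathbb Z$, and $\Lambda$ has period $1$. Telescoping gives
\[
t^2=\big(t^2+B(t)\big)-\sum_{q=0}^{m-1}b^{-2q}\Lambda(b^qt)-b^{-2m}B(b^mt).
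\]
Take $t=\sum_ix_i$ with $x\in[0,1)^d$. By periodicity, $\Lambda(b^qt)=\Lambda(\sum_i\{b^qx_i\})$.

Set $\lambda_i=1$ and $\phi_q(z)=(2q+\{b^qz\})/(2m)$. The sums $\sum_i\phi_q(x_i)$ lie in disjoint closed subintervals of $[0,d]$. So one linear spline $g$, with $m(db+1)$ knots and $g(0)=0$, produces all $m$ terms, with $t^2+B(t)$ included in the term $q=0$. The error is at most $b^{-2m}/4$. Approximate each $\phi_q$ in $L^2$ by a polynomial, and note that clipping to $[0,1]$ does not increase this error. Taking $b$ proportional to $n$ finishes the proof for large $n$. For bounded $n$, use $F=0$.
\end{proof}

\section{Results for the test problems}

\subsection{Function fitting}

Most targets in \cite{zhang} are polynomials in the values of one oscillatory function. For these, the saturation order is known without the factor $n^\eps$. The proof is at the end of Appendix B.

\begin{cor}\label{cor}
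Let $f=\Theta(\varphi(x_1),\dots,\varphi(x_d))$ be non-additive, where $\Theta$ is a polynomial and $\varphi\in C^2[0,1]$. Then $cn^{-2mL}\le E_{\infty,n}(f)\le Cn^{-2mL}$, and $C$ depends on $\varphi$ only through $\|\varphi\|_\infty$.
\end{cor}

The two-dimensional benchmark of \cite[Section 4.2]{zhang} is $f=\varphi(x_1)\varphi(x_2)$ with $\varphi(t)=\sum_{j=0}^5\sin(2^j\pi t)$. The convergence study there uses $m=5$, $L=2$ and $w=45$. In this setting
\[
c\big(p^{-2}n^{-4}+n^{-20}\big)\le E_{p,n}(f)\le C_\eps n^\eps\big(p^{-2}n^{-4}+n^{-20}\big),\qquad E_{\infty,n}(f)\asymp n^{-20}.
\]
A decay faster than $p^{-\alpha}$ thus requires no extra smoothness of Kolmogorov's inner functions, which was the explanation suggested in \cite{zhang}. Also, the slope $n^{-1}$ measured after training is not the asymptotic approximation rate of the architecture.

\subsection{Poisson equation}

For $d=2$, the non-tensor-product solution in \cite[Appendix D.3]{zhang} belongs to the family $\sin(kx_1x_2)$. Take $m=5$, $L=2$ and a fixed tolerance $0<\eta<1/\sqrt2$. By Theorem \ref{thm:freq}, the least outer width that meets the tolerance is $k^{1/2+o(1)}$ for fixed $p$. For unrestricted $p$ it has exact order $k^{1/10}$. For $\sin(kx_1)\sin(kx_2)$ and unrestricted $p$, it stays bounded by Corollary \ref{cor}. Separable benchmarks therefore do not reveal the frequency limit of the outer network.

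\subsection{Helmholtz equation}

For $d=3$ and $x_0\notin\Omega$, the spherical wave $\sin(k|x-x_0|)/|x-x_0|$ solves $\Delta u+k^2u=0$. With $m=7$, $L\ge2$ and unrestricted $p$, the least outer width for a small fixed error is $k^{1/(7L)+o(1)}$.

More generally, let $m=2d+1$, let $a$ be nowhere zero, and let the smooth phase satisfy the eikonal equation $|\nabla S|=1$. If $S$ is additive, then $\sum_iS_i'(x_i)^2=1$, which forces $S$ to be affine. So plane wavefronts are the only ones for which every tolerance can be met by an outer network of size independent of $k$.

\section{Discussion}

The closest lower bounds for individual functions are those for ordinary networks in \cite{telgarsky,yarotsky,safran,petersen}. They give the resolution $n^L$, which is $R$ at $p=1$. Theorems \ref{thm:rate} and \ref{thm:freq} measure how much a coordinatewise encoding adds to it. Worst-case lower bounds for spline Kolmogorov--Arnold networks \cite{ni} count all parameters, including those of the first layer, so they give no information when the inner functions are unrestricted. We are not aware of an earlier rate for individual smooth functions that is sharp over all inner functions. The use of packing bounds to find points that few hyperplanes separate goes back to Chazelle and Welzl \cite{chazelle}. Freezing patterns layer by layer is familiar from VC dimension estimates \cite{bartlett}.

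On the constructive side, Siegel and Xu \cite{siegel} obtained the rate $n^{-2}\log n$ for shallow ReLU networks and very smooth targets, and Lemma \ref{lem:smooth} adapts their allocation of neurons to Fourier modes. Rates for ordinary deep networks on smoothness classes are studied in \cite{lu,nagler}. High frequency scattering is treated in \cite{henriquez}, where the depth may grow. Digit extraction outside a small exceptional set is a standard device \cite{bartlett,lu}, and Schmidt-Hieber \cite{schmidt} uses digit interleaving in connection with the KST. What is specific to our constructions is that every outer layer uses $m$ new digits, with no further layers spent on arithmetic.

Zhang et al.\ also compare K-HOrderDNN with tensor neural networks, which are sums of products of univariate functions. The partition \eqref{eq:part} gives a precise link. For $d=2$, every $F\in\cN_{p,n}$ agrees, outside a set of measure $\delta$, with
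\[
\sum_{\iota=1}^M\mathbf 1_{I_\iota}(s)\big(a_\iota(t)\cdot h(s)+b_\iota(t)\big)
\]
for suitable functions $a_\iota,b_\iota$. This is a sum of at most $C_\delta R$ products.

\section{Conclusion}

For ReLU K-HOrderDNNs of fixed depth and fixed inner size, the quantity $R=\min\{pn^L,n^{mL}\}$ determines the $L^2$ rate on every non-additive smooth function, up to $n^\eps$. Under the hypotheses of Theorem \ref{thm:freq}(ii), it also determines the highest resolvable frequency of a wave with non-additive phase.

The constants depend on the dimension and the target, and the constructions use large weights. We therefore make no claim about training or about tractability as $d\to\infty$. The lower bounds also hold in the uniform norm, but we have not proved matching upper bounds in that norm. We also leave open the frequency threshold for $L=1$, the range $n^{2m-4}<p<n^{2m}$ for $L=2$, and outer networks with the tanh activation, which \cite{zhang} uses when solving equations.

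\section*{Appendix A. Building blocks}

In the appendices, $b$ is a large power of two, $D$ is an integer with $2\le D\le b$, and $P\le b^{mL}$ is a power of two, possibly $1$. Constants do not depend on $b$, $D$, $P$ or the small parameter $\gamma$.

A signal is copied through a layer by $t=\sigma(t)-\sigma(-t)$. A continuous piecewise linear function with $N$ pieces on an interval, extended by constants, is computed by one hidden layer with $N+1$ neurons.

\begin{lem}\label{lem:inner}
Let $h^*:[0,1)\to[0,1]^m$ be affine on each cell $[j/P,(j+1)/P)$, and let $0<\gamma<1/2$. There is an inner subnetwork $h$ of order at most $CP\log(P/\gamma)$ with $\|h-h^*\|_{L^2}\le\gamma$. If $P=1$, order $1$ suffices.
\end{lem}

\begin{proof}
The case $P=1$ is immediate, so let $P\ge2$. We first approximate steps by the amplification method of \cite{diakonikolas}. Jackson's theorem \cite{lorentz} approximates a $P$-Lipschitz function on $[0,1]$ within $1/8$ by a polynomial of degree $CP$. Apply it to the ramp that rises from $1/8$ to $7/8$ across cell $j$. We get a polynomial with values in $[0,1]$ that is at most $1/4$ to the left of the cell and at least $3/4$ to its right. Compose it with $z\mapsto\sum_{i>N/2}\binom Niz^i(1-z)^{N-i}$. By Hoeffding's inequality, the result $\theta_j$ is within $e^{-N/8}$ of $0$ on the left and of $1$ on the right. Its degree is at most $CPN$.

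Fix a component of $h^*$. Let $a_j$ be the affine function that agrees with it on cell $j$, so that $|a_j|\le P+1$ on $[0,1]$. Put
\[
Y_0=a_0+\sum_{j\text{ odd}}\theta_j\,(a_{j+1}-a_{j-1}),\qquad Y_1=a_1+\sum_{j\text{ even}}\theta_j\,(a_{j+1}-a_{j-1}),
\]
where $1\le j\le P-2$ in both sums. These polynomials approximate the component within $CP^2e^{-N/8}$ on the even and the odd cells, respectively. Take $N=\lceil C\log(P/\gamma)\rceil$.

The polynomial $T(t)=\prod_{j=1}^{P-1}(j/P-t)$ is positive inside even cells and negative inside odd cells. As $\lambda\to\infty$,
\[
\sigma(Y_0+\lambda T)-\sigma(\lambda T)+\sigma(Y_1-\lambda T)-\sigma(-\lambda T)\longrightarrow Y_0\mathbf 1_{T>0}+Y_1\mathbf 1_{T<0}
\]
boundedly and almost everywhere. All $m$ components together use $2m+2\le w$ neurons. Take $\lambda$ large, and copy the result through the remaining inner layers.
\end{proof}

\begin{lem}\label{lem:digits}
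For $t\in[0,1)$, let $t_l=\{b^lt\}$, and let $e_l=\lfloor bt_{l-1}\rfloor$ be the $l$th digit of $t$. Let $0\le j\le L$ and $0<\gamma<1$. There is a network with $j$ hidden layers, width $Cb$ and weights bounded by $(b/\gamma)^C$ that maps $t$ to $(e_1,\dots,e_j,t_j)$ whenever $t_1,\dots,t_j\le1-\gamma$. Its outputs are bounded by $(2b)^L$ on $[0,1)$.
\end{lem}

\begin{proof}
The function $\sum_{i=1}^{b-1}[\sigma((z-i)/\gamma+1)-\sigma((z-i)/\gamma)]$ takes values in $[0,b-1]$. It equals $\lfloor z\rfloor$ if $0\le z<b$ and $\{z\}\le1-\gamma$. Layer $l$ applies it to $bt_{l-1}$, forms $t_l=bt_{l-1}-e_l$, and copies the earlier digits.
\end{proof}

\begin{lem}\label{lem:smooth}
Let $\Psi\in C^\infty(\R^{2d})$. There are continuous piecewise linear functions $\chi_\nu$, indexed by at most $Cb$ vectors $\nu\in\mathbb Z^{2d}$ with $|\nu|_1<b$, such that
\[
\Big|\Psi(z)-\sum_\nu\chi_\nu(\nu\cdot z)\Big|\le Cb^{-2}\qquad\text{on }[0,1]^{2d}.
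\]
Each $\chi_\nu$ has $N_\nu$ equal pieces on $[-1-|\nu|_1,1+|\nu|_1]$, values and slopes bounded by $C$, and oscillation at most $\omega_\nu$ on each piece, where
\[
\sum_\nu N_\nu\le Cb,\qquad \sum_\nu\omega_\nu\le C/b .
\]
The constants depend only on $d$ and on bounds for finitely many derivatives of $\Psi$ on $[-1,2]^{2d}$.
\end{lem}

\begin{proof}
Multiply $\Psi$ by a fixed smooth cutoff that is supported in $[-1,2]^{2d}$ and equals $1$ on $[0,1]^{2d}$. Expand the product in a $2\pi$-periodic Fourier series $\sum_\nu c_\nu\cos(\nu\cdot z+\vartheta_\nu)$. The coefficients decay faster than any power of $\langle\nu\rangle=1+|\nu|_1$.

Let $N_\nu=\lfloor b\langle\nu\rangle^{-2d-1}\rfloor$. Drop the terms with $N_\nu=0$. Replace each other term by its linear interpolant on $N_\nu$ equal pieces of $[-\langle\nu\rangle,\langle\nu\rangle]$. In both cases the error is at most $C|c_\nu|\langle\nu\rangle^{4d+4}b^{-2}$. We may take $\omega_\nu=C|c_\nu|\langle\nu\rangle^{2d+2}/b$. Summing over $\nu$ gives the three estimates.
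\end{proof}

We also use two facts about polynomials. First, by simultaneous approximation \cite{bagby}, for $f\in C^\infty(\Omega)$ and $j\ge1$ there is a polynomial $Q$ of degree at most $D$ with
\begin{equation}\label{eq:jackson}
\|f-Q\|_{C^2(\Omega)}\le C_j\|f\|_{C^{j+2}(\Omega)}D^{-j}.
\end{equation}
Second, every polynomial $\Theta$ of degree at most $D$ on $\R^r$ can be written as
\begin{equation}\label{eq:ridge}
\Theta(y)=\sum_{\beta\in\{0,\dots,D\}^r}\psi_\beta(\beta\cdot y)
\end{equation}
with univariate polynomials $\psi_\beta$ of degree at most $D$. This follows by applying to each monomial $y^\nu$ the finite difference identity
\begin{equation}\label{eq:polar}
|\nu|!\,y^\nu=\sum_{0\le\beta\le\nu}(-1)^{|\nu|-|\beta|}\binom\nu\beta(\beta\cdot y)^{|\nu|}.
\end{equation}
The directions $\beta$ are small integer vectors. So if $y$ is a vector of base $b$ digits, then $\beta\cdot y$ is an integer in $[0,rDb]$.

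\section*{Appendix B. Proof of the upper bounds in Theorem \ref{thm:rate}}

Call a quantity \emph{moderate} if its absolute value is at most $b^{CD}$. Let $P\le b^{(m-1)L}$.

\textbf{Step 1:} Features. For $t\in[0,1)$, write $\lfloor Pt\rfloor=\sum_{q=1}^{m-1}J_qb^{(q-1)L}$ with integers $0\le J_q<b^L$. Put
\[
h_q^*(t)=(J_q+\tfrac12)b^{-L}\quad(q<m),\qquad h_m^*(t)=\{Pt\}.
\]
This map has the form required by Lemma \ref{lem:inner}. We first construct $G$ for these ideal features.

\textbf{Step 2:} The first $L-1$ layers. Apply Lemma \ref{lem:digits}, with $j=L-1$ and $\gamma\le b^{-L}/2$, to all $dm$ features in parallel. For $q<m$ the extraction is always exact. It yields all $L$ digits of $J_q$, because the last one equals $bt_{L-1}-\frac12$. For $q=m$ it yields $L-1$ digits of $\{Px_i\}$ and the remainder $\xi_i=\{Pb^{L-1}x_i\}$. These are exact outside a subset of $\Omega$ of measure at most $dL\gamma$.

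Collect all the digits in $e\in\{0,\dots,b-1\}^r$, where $r=d(mL-1)$. Then
\[
x=X+\Delta\xi,\qquad X=Ae\in\Omega,\qquad \Delta=(Pb^{L-1})^{-1},
\]
for a matrix $A$ with entries in $[0,b^{mL}]$.

\textbf{Step 3:} The last layer. Taylor's formula gives
\[
f(x)=f(X)+\Delta\nabla f(X)\cdot\xi+\Delta^2\Psi(X,\xi),\qquad \Psi(X,\xi)=\int_0^1(1-v)\,\xi^T\nabla^2f(X+v\Delta\xi)\,\xi\,dv .
\]
The derivatives of $\Psi$ on $[-1,2]^{2d}$ are bounded uniformly in $\Delta\le1$. By Lemma \ref{lem:smooth}, $Cb$ neurons approximate the last term within $C\Delta^2b^{-2}=C(Pb^L)^{-2}$.

In the first two terms, replace $f$ by the polynomial $Q$ from \eqref{eq:jackson}, at a cost of $C_jD^{-j}$. The resulting expression can be computed exactly. Apply \eqref{eq:ridge} to $Q(Ae)$ and to each $\Delta\,\partial_iQ(Ae)$. We get at most $(d+1)(D+1)^r$ terms $\psi(z)u$, where $z=\beta\cdot e$ is an integer in $[0,rDb]$ and $u\in\{1,\xi_1,\dots,\xi_d\}$. For integers $z,i$ and for $0\le u\le1$,
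\[
\sigma(z-i+u)-\sigma(z-i)=u\,\mathbf 1_{z\ge i}.
\]
Hence $\psi(z)u$ is a linear combination of these differences for $0\le i\le rDb$. The coefficient is $\psi(0)$ for $i=0$, and $\psi(i)-\psi(i-1)$ otherwise. The whole layer has at most $CD^{r+1}b$ neurons.

\textbf{Step 4:} The exceptional set and the order. Since $Q$ is bounded on $\Omega$, expansion in Chebyshev polynomials shows that its monomial coefficients are bounded by $C^D$. By \eqref{eq:polar}, all weights in Step 3 are moderate. They do not depend on $\gamma$. The output bound in Lemma \ref{lem:digits} therefore gives a moderate bound, independent of $\gamma$, for the output on the exceptional set.

Choose $\gamma$, with $1/\gamma$ moderate, so that this set contributes at most $b^{-2mL}$ to the $L^2$ error. The Lipschitz constant of $G$ is then moderate. By Lemma \ref{lem:inner}, we can replace $h^*$ by an inner subnetwork of order at most $CPD\log b$ at a further cost of $b^{-2mL}$. Since $Pb^L\le b^{mL}$, we have constructed a K-HOrderDNN with
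\begin{equation}\label{eq:summary}
\text{width}\le CD^{r+1}b,\qquad \text{order}\le CPD\log b,\qquad \text{error}\le C_jD^{-j}+C(Pb^L)^{-2}.
\end{equation}
If $P=1$, its order is $1$.

\textbf{Step 5:} Choice of parameters. For bounded $n$, the quantity $R$ is bounded and $F=0$ suffices. For large $n$, fix a small $\kappa>0$ and put $D=\lceil n^\kappa\rceil$. Let $b$ be the largest power of two for which the width bound in \eqref{eq:summary} is at most $n$. Let $P\le b^{(m-1)L}$ be the largest power of two for which the order bound is at most $p$, and let $P=1$ if there is none. In all cases $P\ge\min\{b^{(m-1)L},\,p/(2CD\log b)\}$. Therefore
\begin{equation}\label{eq:choice}
b\ge cn^{1-C'\kappa},\qquad Pb^L\ge cn^{-C'\kappa}R,
\end{equation}
where $C'$ depends only on $d,m,L$. Take $2C'\kappa\le\eps$ and $j\ge2mL/\kappa$. Then \eqref{eq:summary} gives the error $C_\eps n^\eps R^{-2}$.

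If $f$ is a polynomial, take $Q=f$ and keep $D$ fixed. Then $b\ge cn$, and $p\ge n^{(m-1)L}\log n$ gives $P\ge cn^{(m-1)L}$. The error is at most $Cn^{-2mL}$. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
The lower bound is part of Theorem \ref{thm:rate}. For the upper bound, rescale $\varphi$ into $[0,1)$ and adjust $\Theta$ accordingly. Carry out Steps 1--3 for the polynomial $\Theta$, with $b\asymp n$ and $P=b^{(m-1)L}$, and use the features $h^*\circ\varphi$. As $\gamma\to0$, the exceptional set decreases to the empty set while the output stays bounded. Dominated convergence gives $E_{\infty,n}(f)\le Cb^{-2mL}$.
\end{proof}

\section*{Appendix C. Proof of Theorem \ref{thm:freq}(ii)}

The first $L-2$ layers will extract digits. Layer $L-1$ will compute a number of size about $n$ that is close to the phase modulo $1$. The last layer will take its sine.

\textbf{Step 1:} Removing the amplitude. Write $a=a_0\cos\vartheta$, with a constant $a_0>\|a\|_\infty$ and a continuous $\vartheta$. Then
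\[
u_k=\tfrac12a_0\big(\sin(kS+\vartheta)+\sin(kS-\vartheta)\big).
\]
At a cost of $\eta/2$, uniformly in $k$, we may take $\vartheta$ to be a polynomial. Each sine then has the form $\sin(2\pi K\Sigma)$, where $K=k+1$ and $\Sigma$ stays in a bounded subset of $C^\infty(\R^d)$ as $k$ varies. The features below do not depend on $\Sigma$, so the two sines can be computed in parallel. It suffices to treat one.

Let $\mu=m-1\ge3$ and $P\le b^{\mu L}$. Fix a small $\delta>0$, take $b\ge1/\delta$, and assume that
\begin{equation}\label{eq:K}
K\le\delta\min\{Pb^L,\ b^{2\mu(L-1)}\}.
\end{equation}

\textbf{Step 2:} Interleaved features. Since $P$ divides $b^{\mu L}$, we can write $\lfloor Pt\rfloor/P=\sum_{i=1}^{\mu L}t^{(i)}b^{-i}$ with base $b$ digits $t^{(i)}$. Put
\[
h_q^*(t)=\sum_{l=1}^{L-1}t^{(q+(l-1)\mu)}b^{-l}+t^{(q+(L-1)\mu)}b^{-(L-1)-\mu}\quad(q\le\mu),\qquad h_m^*(t)=\{Pt\}.
\]
Apply Lemma \ref{lem:digits} to all features, with $j=L-2$ and $\gamma=b^{-L-m}$. For $q\le\mu$ the extraction is exact. It gives the digits $t^{(i)}$ with $i\le\mu(L-2)$. The remainders, multiplied by $b$, are the numbers
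\[
t^{(i)}+b^{-\mu}t^{(i+\mu)},\qquad \mu(L-2)<i\le\mu(L-1).
\]
Outside a set of measure $dL\gamma$, the last feature gives $L-2$ digits of $\{Px_i\}$ and the remainder $\xi_i=\{Pb^{L-2}x_i\}$.

Collect all these outputs except $\xi$ in a vector $y\in\R^r$, where $r\le dmL$. It has the form $y=e+b^{-\mu}\tau$ with $e,\tau\in\{0,\dots,b-1\}^r$, where $\tau$ holds the digits $t^{(i)}$ with $i>\mu(L-1)$ and is zero elsewhere. Let $A$ be the matrix that gives each entry of $e$ its place value in $x$. Then
\[
x=Ay+\Delta\xi,\qquad \Delta=(Pb^{L-2})^{-1},\qquad Ay,\,Ae\in\Omega,\qquad |Ay-Ae|_\infty\le b^{-\mu(L-1)} .
\]
We split the phase as
\begin{equation}\label{eq:split}
K\Sigma(x)=K\Sigma(Ay)+K\Delta\,\Psi(Ay,\xi),\qquad \Psi(X,\xi)=\int_0^1\nabla\Sigma(X+v\Delta\xi)\cdot\xi\,dv .
\end{equation}
Layer $L-1$ handles both terms.

\textbf{Step 3:} First term of \eqref{eq:split}. Replace $\Sigma$ by the polynomial $Q$ from \eqref{eq:jackson}, at a cost of $C_jKD^{-j}$. By \eqref{eq:ridge}, $KQ(Ay)=\sum_\beta\psi_\beta(\beta\cdot y)$ identically on $\R^r$. Expand this function to first order at $e$. The remainder is at most $CK|Ay-Ae|^2\le C\delta$, by \eqref{eq:K} and the bound on $\|Q\|_{C^2}$. So
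\begin{equation}\label{eq:lin}
KQ(Ay)=\sum_\beta\Big[\psi_\beta(\beta\cdot e)+b^{-\mu}\psi_\beta'(\beta\cdot e)\,(\beta\cdot\tau)\Big]+O(\delta).
\end{equation}
Both $\beta\cdot e$ and $\beta\cdot\tau$ are integers in $[0,rDb]$. Also $rDb\le b^\mu/2$ for large $b$, since $\mu\ge3$. Define
\[
\zeta_\beta(z+v)=\{\psi_\beta(z)\}+\{b^{-\mu}\psi_\beta'(z)\}\,b^\mu v\qquad(z=0,1,\dots,rDb;\ \ 0\le v\le\tfrac12),
\]
and interpolate linearly in between. Because $\beta\cdot\tau$ is an integer, $\zeta_\beta(\beta\cdot y)$ is congruent modulo $1$ to the bracket in \eqref{eq:lin}. It lies in $[0,1+rDb]$. Thus $\sum_\beta\zeta_\beta(\beta\cdot y)$ is bounded by $CD^{r+1}b$, and it is computed by $CD^{r+1}b$ neurons.

\textbf{Step 4:} Second term of \eqref{eq:split}. By \eqref{eq:K}, $K\Delta\le\delta b^2$. Lemma \ref{lem:smooth} therefore approximates this term within $C\delta$ by $\sum_\nu K\Delta\chi_\nu(\nu\cdot(Ay,\xi))$. We now reduce each summand modulo $1$.

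Divide each piece $[v_0,v_1]$ of $\chi_\nu$ into $b^2$ equal open subintervals. Select one that $\nu\cdot(Ay,\xi)$ is least likely to enter, for uniform $x$ and the exact values of $y$ and $\xi$. Subtract from $K\Delta\chi_\nu$ the continuous function that equals $\lfloor K\Delta\chi_\nu(v_0)\rfloor$ to the left of this subinterval, equals $\lfloor K\Delta\chi_\nu(v_1)\rfloor$ to its right, and is linear on it.

The result is continuous, has at most $3N_\nu$ pieces, and is bounded by $1+K\Delta\omega_\nu$. The subtracted value is an integer except with probability at most $b^{-2}$. Now sum over the at most $Cb$ indices $\nu$. The sum is bounded by $Cb$ and uses $Cb$ neurons. Outside a set of measure $C/b$, it is congruent to the original sum modulo $1$.

\textbf{Step 5:} The last layer. Add the outputs of Steps 3 and 4. Outside a set of measure $C/b$, we obtain a number $Z$ with $|Z|\le CD^{r+1}b$ that is within $C\delta+C_jKD^{-j}$ of $K\Sigma(x)$ modulo $1$. The last layer applies the linear interpolant of $\sin2\pi Z$ on this range, with mesh $\delta$, extended by constants. Its output is always bounded by $1$.

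All weights of $G$ are bounded by $b^C$. So Lemma \ref{lem:inner} realizes the features with order at most $CP\log b$ (or $1$, if $P=1$), at a further cost of $1/b$. We obtain a K-HOrderDNN with
\begin{equation}\label{eq:summary2}
\text{width}\le CD^{r+1}b/\delta,\qquad \text{order}\le CP\log b,\qquad \text{error}\le C(\delta+b^{-1/2})+C_jKD^{-j}.
\end{equation}

\textbf{Step 6:} Choice of parameters. Choose $\kappa$ small in terms of $\eps$, then $j>mL/\kappa$, and then $\delta$ small in terms of $\eta$. For large $n$, choose $D,b,P$ as in Step 5 of Appendix B, using \eqref{eq:summary2} in place of \eqref{eq:summary}. Then \eqref{eq:choice} holds. Moreover, $R\le n^{2\mu(L-1)}$ in the following two cases:
\begin{itemize}
\item $L\ge3$, because $2(m-1)(L-1)-mL=(m-2)(L-2)-2\ge0$;
\item $L=2$ and $p\le n^{2m-4}$, because $R\le pn^2\le n^{2\mu}$.
\end{itemize}
In both cases, $k\le cn^{-\eps}R$ implies \eqref{eq:K} for large $n$. Since $K\le n^{mL}$, the term $C_jKD^{-j}$ tends to zero as $n\to\infty$. Hence $E_{p,n}(u_k)\le\eta$ for large $n$. For bounded $n$, decrease $c$ until $\|u_k\|_{L^2}\le\eta$, and take $F=0$.

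\textbf{Step 7:} Large orders. For the remaining cases, take $\mu=m$ and $P=b^{mL}$ in Step 2, and omit the feature $\{Pt\}$. Replace \eqref{eq:K} by $K\le\delta b^{mL}$. Now $|x-Ay|_\infty\le b^{-mL}$, so $K\Sigma(x)=K\Sigma(Ay)+O(\delta)$ and Step 4 is not needed. Step 3 remains valid, since $2m(L-1)\ge mL$ for $L\ge2$. So \eqref{eq:summary2} holds again.

With $D=\lceil n^\kappa\rceil$ and $b$ chosen as before, the order $Cb^{mL}\log b$ is at most $n^{mL}$ for large $n$, and all $k\le cn^{mL-\eps}$ are admissible. This settles $L=2$ with $p\ge n^{2m}$.

If $S$ is a polynomial, take $Q=\Sigma$, keep $D$ fixed, and let $b$ be comparable to a small fixed multiple of $n$. The term $C_jKD^{-j}$ disappears, the order is at most $n^{mL}\log n$, and all $k\le cn^{mL}$ are admissible. Bounded $n$ is handled as in Step 6. \qed

\end{document}
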